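# A threshold of $1-1/e+n^{-1/3\pm\epsilon}$ for approximating max $k$-cover, under the randomized Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *max $k$-cover* the input is a family of $s$ subsets of an $n$ point set, and the goal is to cover as many points as possible with $k$ of the subsets. Feige showed that $1-1/e$ is the threshold of approximation for this problem, up to low order terms. We determine the exponent of the low order term, assuming that 3SAT with $N$ clauses has no randomized algorithm of running time $2^{N^{1-\Omega(1)}}$. Under this assumption, for every $\epsilon>0$, no randomized algorithm that runs in time polynomial in $n$ and $s$ has ratio $1-1/e+n^{-1/3+\epsilon}$, and none has ratio $1-1/e+k^{-1+\epsilon}$. In the hard instances $s$ is quasipolynomial in $n$. Both exponents are best possible: the greedy algorithm has ratio $1-1/e+\Omega(1/k)$, and we give a randomized algorithm with ratio $1-1/e+\Omega(n^{-1/3-\epsilon})$.

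## 1 Introduction

An instance of max $k$-cover consists of $n$ points, $s$ subsets of these points, and an integer $k\le n$. We write opt for the largest number of points that $k$ of the subsets can cover. A randomized algorithm has *ratio* $\rho$ if on every instance, with high probability, it finds $k$ subsets that cover at least $\rho\cdot\mathrm{opt}$ points. Polynomial time means polynomial in $n$ and $s$. We call $\rho-(1-1/e)$ the *advantage* of the algorithm.

The greedy algorithm has ratio $1-(1-1/k)^k$ [19], and hence advantage $\Theta(1/k)$. Feige [10] proved that any constant advantage is NP-hard. So the best advantage tends to zero as instances grow, and the remaining question is how fast.

We answer this question under the randomized form of the Satisfiability Hypothesis of Stearns and Hunt [24, 16]:

**rSH.** *For every $\eta>0$, no bounded error randomized algorithm decides satisfiability of 3CNF formulas with $N$ clauses in time $O(2^{N^{1-\eta}})$.*

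Our main result (Theorem 9) is that under rSH, for every $\epsilon>0$, neither advantage $n^{-1/3+\epsilon}$ nor advantage $k^{-1+\epsilon}$ can be achieved in polynomial time. This holds even for algorithms that only estimate opt. The second bound shows that, as a function of $k$, the low order term of the greedy algorithm already has the right exponent. To show that the first bound is tight as well, we give an algorithm with advantage $\Omega(n^{-1/3-\epsilon})$ (Theorem 13). More generally, for $k=n^{\theta+o(1)}$ with $0<\theta<1$, the best advantage under rSH has exponent $-\min\{\theta,(1-\theta)/2\}$ (Proposition 14).

Our hard instances have $2^{\mathrm{polylog}\,n}$ subsets. We make no hardness claim for instances in which $s$ is polynomial in $n$. The proof uses neither the PCP theorem nor parallel repetition.

### 1.1 Related work

Feige's reduction [10], which builds on that of Lund and Yannakakis [14], combines a multi-prover proof system with a gadget called a partition system. Low order terms are analyzed in [10, Section 6] for set cover, where they can be compared with Slavík's bound for the greedy algorithm [23]. They are not analyzed there for max $k$-cover.

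Later work on the hardness of max $k$-cover concerns the running time needed for a constant advantage. Cohen-Addad et al. [6] and Manurangsi [15] treat $k$ as a parameter, and Karthik and Minzer [13] use the reduction for almost exponential lower bounds. Filmus, Schwartz and Smal [11] study the case in which $k$ is a constant fraction of $s$. Some of these results were stated under forms of the Exponential Time Hypothesis. That hypothesis was recently refuted by slightly subexponential algorithms, which leave rSH intact (see [16]).

The reduction of [10] inherits its low order term from the error of a two prover proof system. For the polynomial size systems used in [8, 17] this error is inverse polylogarithmic. Polynomially small error is available with long answers [18], and can be expected to rule out advantage $n^{-c}$ for some small $c>0$. To reach the exact exponent we need an error of nearly $1/k$ with only $k$ questions.

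The closest earlier result is that of Dinur and Manurangsi [7], who obtained such an error for questions that are random sets of clauses. They count long walks in a consistency graph, extending the argument of Raz and Safra [22]. We borrow both of these ideas. However, our partition systems need the questions to be all the hyperplanes of a vector space, and for these we prove a new agreement theorem.

Several other ingredients are known. Reductions of subexponential size were used for quasipolynomial lower bounds in [1]. The encoding in Section 2.1 follows the routing and zero testing techniques of [21, 5]. Random sparsification of a hard instance appears in [25]. Concave programs for Poisson rounding appear in [9]. For constraint satisfaction problems, the advantage over a random assignment is studied in [12, 3], and the square root gain in our algorithm is analogous to the one in [3].

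### 1.2 Overview

The exponent $1/3$ comes from two sources of advantage. The first is the $1/k$ of the greedy algorithm. The second is random fluctuation. When subsets have about $n/k$ points, the number of new points that they cover varies by about $\sqrt{n/k}$, and preferring the luckier subsets gives advantage $\sqrt{k/n}$. The two are equal at $k=n^{1/3}$.

For hardness it suffices to construct, with any number of points, instances on which advantage $k^{-1+\epsilon}$ is hard and $\log s=k^{o(1)}$. A random sample of $k^{3+o(1)}$ points then preserves the gap.

In Section 2 we encode a satisfying assignment as a low degree polynomial on a vector space, with one prover for each of the $k$ hyperplanes. If the formula is satisfiable, all pairs of provers can be consistent. Otherwise only $k^{1+\epsilon}$ pairs can.

The partition systems of [10] are too coarse to make use of this. There, each point is attached to a fixed part of the witness, seen by some number $c$ of provers. Informally, random answers gain $1/c$, and making all provers agree with one of them gains $c/k$. This leaves an advantage of at least $k^{-1/2}$. In Section 3 we introduce *adaptive* partition systems, in which a point reads the witness in stages, and what it has read determines what it reads next. Section 4 completes the reduction.

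Section 5 contains the algorithm. Section 6 treats other values of $k$.

## 2 A multi-prover proof system

### 2.1 The underlying system of equations

Fix a large constant $m$. Let $\phi$ be a 3CNF formula with $N$ clauses, where $N$ is large. We use the following parameters.

- $F$ is the field of size $q=2^{\lceil N^{1/(2m)}\rceil}$, and $V=F^m$.
- $G$ is an additive subgroup of $F$ of least size subject to $|G|^m\ge 4N$.
- $d=4m|G|=O(N^{1/m})$.
- $A$ is a linear map on $V$ such that $\alpha I+\beta A$ is invertible unless $\alpha=\beta=0$. (View $V$ as an extension field of $F$, and multiply by an element outside $F$.)

Constants in $O(\cdot)$ may depend on $m$, except in exponents of $q$ and $k$, where they are absolute. We use two standard facts.

**(F1)** A nonzero polynomial of total degree $t<q$ on a vector space over $F$ vanishes on at most a $t/q$ fraction of the space.

**(F2)** The union of $2/p$ pairwise independent events, each of probability $p$, has probability at least $2/3$. (The number of events that occur has mean 2 and second moment at most 6.)

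**Proposition 1** *From $\phi$ one can compute in polynomial time a system of equations in $R=O(\log N)$ unknown functions $f=(f_1,\ldots,f_R)$ from $V$ to $F$. Each equation has one of two forms:*

1. *$P(x,f(x))=0$, where $P$ has degree at most $d$ in $x$ and at most 3 in the other variables.*
2. *$f_i(x)=f_j(Ax+v)$, where $v\in V$.*

*The formula $\phi$ is satisfiable if and only if some polynomials $f_1,\ldots,f_R$ of degree at most $d$ satisfy all equations at all $x\in V$.*

**Proof:** View $\Gamma=G^m$ as a vector space over the field of two elements, with basis $e_1,e_2,\ldots$, and put $e_0=0$. Give each clause its own coset of the span of $e_1$ and $e_2$. Choose a representative $x$ of this coset, and place the three literals at $x+e_0,x+e_1,x+e_2$. Let $c(x)=1$ at these representatives, and let $b_i(x)\in\{0,1\}$ be the value that satisfies the literal at $x+e_i$. Elsewhere on $\Gamma$ these functions are 0.

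Let $\pi$ be a permutation of $\Gamma$ in which the occurrences of each variable form one cycle. By the routing theorem of Beneš [4], $\pi=\pi_1\circ\cdots\circ\pi_T$ with $T\le 2\log_2|\Gamma|$, where each $\pi_t$ swaps some pairs $\{x,x+v_t\}$ for a single basis vector $v_t$. Let $w_t$ be the indicator of the points moved by $\pi_t$. Consider the following equations in unknowns $u_0,\ldots,u_T$, for $x\in\Gamma$:
$$u_t(x)=u_{t-1}(x)+w_t(x)\big(u_{t-1}(x+v_t)-u_{t-1}(x)\big)\qquad(1\le t\le T),$$
$$u_T(x)=u_0(x),\qquad\qquad c(x)\prod_{i=0}^{2}\big(u_0(x+e_i)-b_i(x)\big)=0.$$
They say that $u_0\circ\pi=u_0$, so that $u_0$ gives each variable a single value, and that every clause has a satisfied literal. Hence they are solvable if and only if $\phi$ is satisfiable.

Extend all functions on $\Gamma$ to polynomials of degree at most $d/4$. The difference between the two sides of an equation then has degree at most $d$. Let $Z(z)=\prod_{g\in G}(z-g)$. A polynomial of degree at most $d$ vanishes on $\Gamma$ if and only if it equals $\sum_{i=1}^m Z(x_i)Q_i(x)$ for some $Q_i$ of degree at most $d$ [2, Theorem 1.1]. Add such a sum, with new unknowns $Q_i$, to each equation, and require the result on all of $V$.

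Finally, replace each shifted term $u(x+v)$ by $u''(x)$, where $u'$ and $u''$ are new unknowns subject to $u'(x)=u(Ax)$ and $u'(x)=u''(Ax+v)$. In characteristic 2 these equations force $u''(x)=u(x+v)$. $\Box$

### 2.2 The provers

From here through Section 4, a *polynomial* on a subspace of $V$ is a map to $F^R$ whose coordinates have degree at most $d$. Subspaces and hyperplanes are linear. There is one prover for each hyperplane, so the number of provers is
$$k=\frac{q^m-1}{q-1}.$$
For each hyperplane fix a linear form that defines it.

An *answer* is a pair $a=(H,g)$, where $H$ is a hyperplane and $g$ is a polynomial on $H$. It is *valid* if $g$ satisfies the equations of the first form at all $x\in H$, and those of the second form whenever $x$ and $Ax+v$ are both in $H$. For $a=(H,g)$ and $a'=(H',g')$ let
$$\mathrm{Ag}(a,a')=\{x\in H\cap H' : g(x)=g'(x)\}.$$
The two answers are *consistent* if $H\ne H'$ and $\mathrm{Ag}(a,a')=H\cap H'$. If $\phi$ is satisfiable, the restrictions of a solution $f$ give $k$ valid and pairwise consistent answers.

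**Lemma 2** *If $\phi$ is not satisfiable, then no $q^7$ valid answers are pairwise consistent.*

**Proof:** Suppose that such answers exist. We select $2q^2$ of them, with forms $\lambda_1,\lambda_2,\ldots$, so that every three forms are linearly independent and the planes $\mathrm{span}(\lambda_i,\lambda_i\circ A)$ pairwise intersect only in 0. This can be done greedily. A selected pair excludes at most $q^2$ forms. A selected form excludes at most $q^4$ forms, because the maps $\alpha I+\beta A$ are invertible. In total at most $6q^6<q^7$ forms are excluded.

Let $(H_i,g_i)$ be the selected answers. We claim that some polynomial $f$ on $V$ restricts to all the $g_i$. Suppose that $f$ restricts to $g_1,\ldots,g_{i-1}$. On $H_i$, the difference $g_i-f$ vanishes on the distinct hyperplanes $H_i\cap H_j$, $j<i$. So it equals $w\prod_{j<i}\lambda_j$, where $w$ is zero or has degree at most $d-i+1$. Extend $w$ to $V$ without raising its degree, and add $w\prod_{j<i}\lambda_j$ to $f$. This proves the claim by induction.

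Now fix an equation, taking $v=0$ if it has the first form. By validity, $f$ satisfies it on each of the sets $\{x:\lambda_i(x)=\lambda_i(Ax+v)=0\}$. These are $2q^2$ pairwise independent events of probability $q^{-2}$. By (F2) the equation holds on $2/3$ of $V$. Its degree is at most $4d$, so by (F1) it holds everywhere. By Proposition 1, $\phi$ is satisfiable. $\Box$

### 2.3 The number of consistent pairs

We now pass from the absence of large consistent families to a nearly linear bound on the number of consistent pairs. We need two propositions. The second is the argument of Raz and Safra [22].

**Proposition 3** *Let $h$ be a polynomial on a subspace $U$. Among the maximal subspaces on which $h$ vanishes, at most $q^{3c^2}$ have codimension $c$ in $U$.*

**Proof:** Let $M_c$ be the largest possible number, over all $U$ and $h$. Clearly $M_0\le1$. It suffices to show that $M_c\le 2q^{2c}M_{c-1}$ for $c\ge1$. We may assume that $h\neq0$.

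A hyperplane of $U$ contains at most $M_{c-1}$ of the subspaces in question, and each such subspace $Y$ lies in at most $q^c$ hyperplanes of $U$. So all but $q^cM_{c-1}$ of the subspaces $Y'$ satisfy $Y+Y'=U$, which means that $Y$ and $Y'$ are independent events in $U$. If there were more than $2q^{2c}M_{c-1}$ subspaces, we could greedily select $2q^c$ pairwise independent ones. By (F2), $h$ would vanish on $2/3$ of $U$, contradicting (F1). $\Box$

**Proposition 4** *Let $\phi$ be unsatisfiable, and consider $z$ valid answers on distinct hyperplanes. Two of them, chosen uniformly and independently, are equal or consistent with probability at most $q^6/\sqrt z$.*

**Proof:** Join consistent answers by an edge. Let $(H,g)$ and $(H',g')$ be distinct and not adjacent. The hyperplane of a common neighbor meets $H\cap H'$ in a hyperplane of $H\cap H'$ on which $g-g'$ vanishes. There are at most $d$ such hyperplanes, and each is cut out by $q^2$ hyperplanes of $V$. So there are at most $dq^2\le q^3-1$ common neighbors.

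By Lemma 2 and Turán's theorem, the neighborhood of a vertex of degree $t$ contains at least $t^2/q^7-t$ ordered pairs of distinct nonadjacent vertices. If $\bar t$ is the average degree, then by convexity $z(\bar t^2/q^7-\bar t)\le(q^3-1)z^2$. Hence $\bar t\le q^5\sqrt z$, and the probability in question is $(\bar t+1)/z\le q^6/\sqrt z$. $\Box$

A solution to max $k$-cover may use many answers of the same prover. For this reason we count consistent pairs in the following way. A *match* in a collection $\mathcal C$ of answers is a pair of distinct hyperplanes $\{H,H'\}$ together with a polynomial $h$ on $H\cap H'$, such that $\mathcal C$ contains an answer on $H$ and an answer on $H'$ that both restrict to $h$.

**Lemma 5** *If $\phi$ is not satisfiable, then a collection of at most $2k$ valid answers has at most $k\cdot q^{O(m^{2/3})}$ matches.*

**Proof:** Let $\ell=\lceil m^{1/3}\rceil$ and $\Delta=q^{C\ell^2}$, where $C$ is a large absolute constant. Suppose that there are more than $2k\Delta$ matches.

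Form a graph on the collection by joining, for each match, one pair of answers that realizes it. The neighbors of any vertex lie on distinct hyperplanes. Repeatedly deleting vertices of degree below $\Delta$ leaves a nonempty graph of minimum degree at least $\Delta$. In this graph:

($*$) The form of a random neighbor of a given vertex lies in a given $i$-dimensional space of forms with probability at most $q^i/\Delta$.

Let $a_0,\ldots,a_\ell$ be a stationary random walk, where $a_i=(H_i,g_i)$ has form $\lambda_i$. The subspace $Y=\bigcap_iH_i$ is contained in $\mathrm{Ag}(a_0,a_\ell)$. Call the walk *tight* if its forms are independent and $Y$ is a maximal subspace of $\mathrm{Ag}(a_0,a_\ell)$.

*Few walks are tight.* Fix $a_0$ and $a_\ell$. For a tight walk there are at most $q^{3\ell^2}$ choices of $Y$, by Proposition 3. Then there are at most $q^{\ell+1}$ choices for each of $H_1,\ldots,H_{\ell-1}$. These hyperplanes and $a_0$ determine the walk. Given $a_0$, each walk has probability at most $\Delta^{-\ell}$. Summing over $a_\ell$ and using $k\le q^{\ell^3}$, the walk is tight with probability at most $2kq^{4\ell^2}\Delta^{-\ell}\le1/4$.

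By ($*$), the forms are dependent with probability at most $\ell q^\ell/\Delta\le 1/4$. So with probability at least $1/2$ there is a vector $y\notin Y$ with $Y+\langle y\rangle\subseteq \mathrm{Ag}(a_0,a_\ell)$. Put $\alpha=(\lambda_0(y),\ldots,\lambda_\ell(y))$. This vector is nonzero, it has $\alpha_0=\alpha_\ell=0$, and $Y+\langle y\rangle$ is the subspace
$$Y_\alpha=\{x:(\lambda_0(x),\ldots,\lambda_\ell(x))\in\langle\alpha\rangle\}.$$
Let $j$ be the first index with $\alpha_j\ne0$. Then $Y_\alpha$ lies in $H_0,\ldots,H_{j-1}$, so $g_{j-1}=g_0=g_\ell$ on $Y_\alpha$. There are at most $q^{\ell-1}$ possible vectors $\alpha$. Fix one for which
$$\Pr\big[Y_\alpha\subseteq\mathrm{Ag}(a_{j-1},a_\ell)\big]\ge q^{-\ell}.$$

*Resampling the beginning of the walk.* Keep $a_j,\ldots,a_\ell$, and draw $a'_0,\ldots,a'_{j-1}$ as a conditionally independent copy of $a_0,\ldots,a_{j-1}$. Define $Y'_\alpha$ from the new walk and let $Z=Y_\alpha\cap Y'_\alpha$. By the Cauchy–Schwarz inequality both walks satisfy the last event with probability at least $q^{-2\ell}$. Therefore
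$$\Pr\big[Z\subseteq\mathrm{Ag}(a_{j-1},a'_{j-1})\big]\ge q^{-2\ell}.\tag{1}$$

We now bound this probability from above. By reversibility, the experiment consists of three independent random walks out of $a_j$, with at most $2\ell$ vertices in total. Their forms are dependent with probability at most $2\ell q^{2\ell}/\Delta$. By Proposition 4, $a_{j-1}$ and $a'_{j-1}$ are equal or consistent with probability at most $q^6/\sqrt\Delta$. We exclude these two events.

Expose $a_j,a_{j-1},a'_{j-1}$ first, and let $U=H_{j-1}\cap H'_{j-1}$. Consider the maximal subspaces of $\mathrm{Ag}(a_{j-1},a'_{j-1})$ that have codimension at most $2\ell$ in $U$. For each of them list one form that vanishes on it but not on $U$. By Proposition 3, at most $2\ell q^{12\ell^2}$ forms are listed.

If the event in (1) occurs, some listed form $\mu$ vanishes on $Z$. Since $Z$ contains the common kernel of all forms in the experiment, $\mu$ lies in their span. On the other hand, $\mu\notin\mathrm{span}(\lambda_{j-1},\lambda'_{j-1},\lambda_j)$. Indeed, in such a combination the coefficient of $\lambda_j$ would be nonzero, as $\mu$ does not vanish on $U$. This would give $Z\subseteq H_j$, which is false because the forms are independent and $\alpha_j\ne0$.

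So when the remaining vertices are exposed one at a time, at some step $\mu$ enters the span of the exposed forms. At this step the new form lies in the span of $\mu$ and the earlier forms. By ($*$), for a given $\mu$ this happens with probability at most $2\ell q^{2\ell}/\Delta$.

Altogether the probability in (1) is at most $q^6/\sqrt\Delta+q^{O(\ell^2)}/\Delta$. For large $C$ this is below $q^{-2\ell}$, a contradiction. $\Box$

## 3 Construction of adaptive partition systems

**Definition 1** *A* node *is a pair $(W,h)$, where $W$ is a subspace of dimension at most $m-2$ and $h$ is a polynomial on $W$. A* rule *$\tau$ assigns to every node $(W,h)$ a subspace that contains $W$ and has dimension one larger. Given $\tau$, the* flag *of a polynomial $f$ on $V$ is the sequence*
$$W_0=\{0\},\qquad W_{j+1}=\tau(W_j,f|_{W_j})\quad(0\le j\le m-2).$$
*An answer $(H,g)$* covers *$\tau$ if the flag of an extension of $g$ to $V$ ends in $W_{m-1}=H$.*

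The choice of extension does not matter, since a flag that ends in $H$ reads only values on $H$. For every polynomial $f$ on $V$, each rule is covered by exactly one of the $k$ answers $(H,f|_H)$. Thus every $f$ defines a partition of the rules into $k$ parts.

We shall show that answers with few matches cover little more than independent sets of density $1/k$ would. The next proposition handles one step of the flag. Its error term depends on the number $D$ of different provers involved, and not on their multiplicities $L_i$. We use the convention $0^0=1$.

**Proposition 6** *Let $c\ge2c'\ge2$ be integers. Let $X_1,\ldots,X_D$ be $0/1$ random variables with $\mathbf E X_i=c'/c$, and $\mathbf E X_iX_j=\frac{c'(c'-1)}{c(c-1)}$ for $i\ne j$. Let $L_1,\ldots,L_D$ be positive integers with sum $L$, and let $X=\sum_i L_iX_i$. Then*
$$\mathbf E\,(1-1/c')^X\ \ge\ (1-1/c)^L-O\big(D(D-1)/c'^3\big).$$

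**Proof:** Put $y=1/c'$ and $p=c'/c\le1/2$. If $D=1$ then $\mathbf E(1-yX_1)^L\ge(1-py)^L$ by convexity. So let $D\ge2$. We must bound the shortfall $\sigma=(1-py)^L-\mathbf E(1-y)^X$ by $O(y^3D^2)$, and we may assume that $y\le1/100$.

Let $\alpha=-\ln(1-y)\in[y,2y]$, let $v=p(1-p)y^2$, and let
$$\delta=\alpha p+\ln(1-py)=\sum_{i\ge2}\frac{(p-p^i)y^i}{i}.$$
Then $0\le\delta\le\frac v2(1+4y)\le py^2$. The assumptions give
$$\mathrm{Var}\,X=p(1-p)\,\frac{c\sum_i L_i^2-L^2}{c-1}\ \ge\ p(1-p)\frac{L^2}{D}(1-yD).$$
For $z\le\alpha L$ we have $e^{-z}\ge1-z+z^2/(2+\alpha L)$. Apply this with $z=\alpha(X-pL)$ and take expectations. This gives
$$\sigma\le(1-py)^L\big(1-e^{-\delta L}(1+g)\big),\qquad\text{where}\quad g=\frac{\alpha^2\,\mathrm{Var}\,X}{2+\alpha L}\ge0.$$

If $yD\ge1/100$, then $\sigma\le e^{-pyL}\,py^2L\le y=O(y^3D^2)$. If $\delta L>1$, then $pyL>1/y$ and $\sigma\le e^{-1/y}=O(y^3)$.

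In the remaining case $\sigma\le\max\{0,\ \delta L+(\delta L)^2-g\}$, and
$$g\ \ge\ vL\,(1-yD)\,\frac{L/D}{2+2yL}.$$
The last fraction increases with $L$. If $L\ge3D$, then $g\ge1.4\,vL$ while $\delta L+(\delta L)^2\le1.04\,vL$, so $\sigma\le0$. If $D\le L<3D$, then $g\ge\frac{vL}2(1-2yD)$, so $\sigma\le\frac{vL}2(4y+2yD)+(\delta L)^2=O(y^3D^2)$. $\Box$

**Lemma 7** *Let $\mathcal C$ be a collection of $L\le2k$ answers with $M$ matches. The fraction of rules that are covered by no answer in $\mathcal C$ is at least*
$$(1-1/k)^L-O\big(q^3(d^m/k+M/k^2)\big).$$

**Proof:** Choose $\tau$ uniformly at random, and expose its values in order of the dimension of the nodes. An answer $(H,g)$ is *alive* at time $j$ if the subspace $W_j$ of its flag is contained in $H$. Divide the answers that are alive at time $j$ into *groups* according to the pair $(W_j,g|_{W_j})$.

Let $k_j=(q^{m-j}-1)/(q-1)$ be the number of hyperplanes through a subspace of dimension $j$, and let
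$$\Phi_j=(1-1/k_j)^{\text{number of answers alive at time }j}.$$
Then $\Phi_0=(1-1/k)^L$. Since $k_{m-1}=1$, the variable $\Phi_{m-1}$ is the indicator that $\tau$ is not covered.

Fix $j\le m-2$, and condition on the groups at time $j$. Different groups are at different nodes, so their next subspaces are independent. For each group the next subspace is uniform among $k_j$ possibilities. Of these, $k_{j+1}$ lie in a given hyperplane through $W_j$, and $(k_{j+1}-1)/q$ lie in two given such hyperplanes. As $k_j-1=qk_{j+1}$, Proposition 6 applies to each group, with $c=k_j$, with $c'=k_{j+1}$, and with $D$ the number of distinct hyperplanes in the group. In a product of numbers in $[0,1]$, the total shortfall is at most the sum of the shortfalls of the factors. Hence
$$\mathbf E\,\Phi_{j+1}\ \ge\ \mathbf E\,\Phi_j-O(k_{j+1}^{-3})\cdot\mathbf E\sum_{\text{groups}}D(D-1).\tag{2}$$

For a fixed polynomial, $W_j$ is a uniformly random subspace of dimension $j$. It lies inside a fixed subset of $V$ of density $\beta$ with probability at most $2\beta^j$. This is because $j$ random vectors are independent with probability at least $1/2$, and then span a uniformly random subspace.

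The sum in (2) counts ordered pairs of distinct hyperplanes $H,H'$ that are represented in the same group. For each such pair choose representing answers $a,a'$ in the group. Then $W_j\subseteq\mathrm{Ag}(a,a')$. There are two cases.

- If $a$ and $a'$ are not consistent, charge the ordered pair $(a,a')$. It is charged at most once. By (F1), $\mathrm{Ag}(a,a')$ has density at most $d/q^3$ in $V$. So the pair is charged with probability at most $2(d/q^3)^j$.
- If they are consistent, charge their match $(\{H,H'\},h)$. Here $W_j\subseteq H\cap H'$, and $W_j$ belongs to the flag of a fixed extension of $h$. So $\tau$ and the match determine the group. The match is charged at most twice, and with probability at most $2q^{-2j}$.

Since $k_{j+1}\ge kq^{-j-1}/2$, the loss in (2) is at most
$$O\Big(\frac{q^{3j+3}}{k^3}\big(k^2d^jq^{-3j}+Mq^{-2j}\big)\Big)=O\Big(q^3\Big(\frac{d^j}{k}+\frac{Mq^j}{k^3}\Big)\Big).$$
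Sum over $j\le m-2$, using $\sum_j d^j\le d^m$ and $\sum_j q^j\le k$. $\Box$

## 4 The reduction to max $k$-cover

Let $n\ge k^3N$. The points of the instance are $n$ independent and uniformly random rules, where repeated rules count as different points. There is one subset for each valid answer, consisting of the points that this answer covers.

The number of answers is at most $k$ times the number of polynomials on a hyperplane, and such a polynomial has at most $R(d+1)^{m-1}$ coefficients. Hence
$$s\le 2^{O(N^{1-1/(2m)}\log N)}.\tag{3}$$
A bound of the same form holds for the number of nodes. When $n$ is polynomial in $k$, it also holds for the time needed to construct the instance by enumeration.

**Lemma 8** *For every $\delta>0$ the following holds if the constant $m$ is large enough. If $\phi$ is satisfiable, then some $k$ subsets partition the points. If $\phi$ is not satisfiable, then with probability $1-o(1)$, for all $L$, any $L$ subsets leave uncovered a fraction of the points that is at least*
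$$\frac{2-L/k}{e}-k^{-1+\delta}.$$

**Proof:** If $\phi$ is satisfiable, take the restrictions of a solution $f$ from Proposition 1.

Let $\phi$ be unsatisfiable. For $L>2k$ there is nothing to prove, so fix $L\le2k$ valid answers. Recall that $d^m=O(N)\le q$ and $k\ge q^{m-1}$. By Lemmas 5 and 7, the fraction of all rules that these answers leave uncovered is at least $(1-1/k)^L-k^{-1+O(m^{-1/3})}$. Moreover,
$$(1-1/k)^L\ \ge\ e^{-L/k}-2/k\ \ge\ (2-L/k)/e-2/k.$$
By Hoeffding's inequality, the uncovered fraction of the sample falls below its expectation by more than $1/k$ with probability at most $e^{-2n/k^2}\le e^{-2kN}$. By (3) there are at most $(s+1)^{2k}=e^{o(kN)}$ collections, and a union bound completes the proof. $\Box$

The hardness theorem follows.

**Theorem 9** *Assume rSH, and let $\epsilon>0$. No randomized polynomial time algorithm distinguishes instances of max $k$-cover in which $k$ subsets partition the points from instances in which*
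$$\mathrm{opt}<\big(1-1/e+\min\{n^{-1/3+\epsilon},\,k^{-1+\epsilon}\}\big)\,n.$$
*This holds even for instances with $s\le2^{(\log n)^C}$, where $C$ depends only on $\epsilon$.*

**Proof:** Apply Lemma 8 with $\delta=\epsilon/2$, $L=k$ and $n=k^3N$. Since $N\le(\log_2 q)^{2m}$, we have $n=k^{3+o(1)}$. Therefore $k^{-1+\delta}$ is smaller than both $n^{-1/3+\epsilon}$ and $k^{-1+\epsilon}$. Also $\log_2 s\le N\le(\log_2 n)^{2m}$. A polynomial time distinguisher would decide whether $\phi$ is satisfiable, with bounded error, in time $2^{O(N^{1-1/(2m)}\log N)}$. This contradicts rSH. $\Box$

## 5 A matching algorithm

This section needs no complexity assumption, and its notation is independent of Sections 2–4. Fix a small $\eta>0$ such that $1/\eta$ is an integer. Constants may depend on $\eta$.

A *fractional solution* is a vector $x\ge0$ indexed by the subsets, with $\sum_Sx_S=k$. The *load* of a point $p$ is $\ell_p=\sum_{S\ni p}x_S$, and the *value* of $x$ is $\Lambda=\sum_p\min\{1,\ell_p\}$. We round $x$ in two phases.

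1. Independently for each $S$, select a Poisson number of copies of $S$ with mean $x_S/2$. Let $k_1$ be the total number of copies, and let $u_p$ be the indicator that $p$ is still uncovered. If $k_1>k$, output nothing.
2. Maximize, up to additive error 1, the concave function $\sum_pu_p\big(1-\exp(-\sum_{S\ni p}x'_S)\big)$ over $x'\ge0$ with $\sum_Sx'_S=k-k_1$. Select $k-k_1$ subsets independently, with probabilities proportional to $x'$.

The expected number of new points covered in the second phase is at least the value of the concave function at $x'$.

**Lemma 10** *Let $B$ be sufficiently large as a function of $\eta$. If all subsets have at most $B$ points and $\Lambda\ge kB/24$, then the rounding covers in expectation at least $(1-1/e+B^{-1/2-4\eta})\Lambda-O(B)$ points.*

**Proof:** Let $P$ be the set of points with $1/2\le\ell_p\le2$, and let $\Lambda'$ be the contribution of the other points to $\Lambda$. Since $\sum_p\ell_p\le kB$, we have $\Lambda\le kB$ and $|P|\le2kB$. For $p,p'\in P$ let $\theta_{pp'}=\sum_{S\ni p,p'}x_S$.

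We exhibit a good $x'$ by perturbing $x/2$. The perturbation is used only in the analysis. For random variables $\zeta_S$ that are jointly distributed with the first phase, define
$$\delta_p(\zeta)=\sum_{S\ni p}x_S\zeta_S,\qquad \mathrm{Gain}(\zeta)=\mathbf E\sum_{p\in P}u_pe^{-\ell_p/2}\delta_p(\zeta),$$
$$\mathrm{Loss}(\zeta)=\mathbf E\Big[\sum_{p\in P}\delta_p(\zeta)^2+\frac Bk\Big(\sum_Sx_S\zeta_S\Big)^2\Big].$$
Call $\zeta$ *small* if every $S$ satisfies $\mathbf E\zeta_S=0$ and $\mathbf E\big[\zeta_S^2\,\mathbf 1_{|\zeta_S|>1/20}\big]\le B^{-2}$.

**Proposition 11** *For every small $\zeta$, the expected number of covered points is at least*
$$(1-1/e)\Lambda+0.06\,\Lambda'+\mathrm{Gain}(\zeta)-O\big(\mathrm{Loss}(\zeta)+B+k\big).$$

**Proof:** Let $z_S$ be $\zeta_S$ truncated to $[-1/20,1/20]$. Then $\mathbf E(z_S-\zeta_S)^2\le B^{-2}$. Hence $|\mathbf Ez_S|\le1/B$, $\mathrm{Gain}(z)\ge\mathrm{Gain}(\zeta)-k$, and $\mathrm{Loss}(z)\le2\,\mathrm{Loss}(\zeta)+O(k)$. Put
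$$x'_S=x_S\Big(\frac12+z_S+w\Big),\qquad w=\frac1k\Big(\frac k2-k_1-\sum_Sx_Sz_S\Big).$$
Then $\sum_Sx'_S=k-k_1$. Since $k_1$ has mean and variance $k/2$,
$$kB\cdot\mathbf Ew^2\le B+2\,\mathrm{Loss}(z).\tag{4}$$

Let $t_p=\delta_p(z)+w\ell_p$. Define $C_p=1-u_pe^{-\ell_p/2}(1-t_p+t_p^2)$ for $p\in P$, and $C_p=1-u_pe^{-0.4\ell_p}$ for $p\notin P$.

If $|w|\le1/20$, then $x'\ge0.4x$ is feasible and $|t_p|\le0.2$ on $P$. So the conditional expected coverage is at least $\sum_pC_p-1$. If $|w|>1/20$, then $\sum_pC_p\le|P|+k_1B+0.4kB=O(kBw^2)$, because $k_1\le k(1+|w|)$. Thus the expected coverage is at least $\sum_p\mathbf EC_p-1-O(kB\cdot\mathbf Ew^2)$.

We have $\mathbf Eu_p=e^{-\ell_p/2}$. For $p\notin P$ this gives $\mathbf EC_p=1-e^{-0.9\ell_p}\ge0.7\min\{1,\ell_p\}$. For the points of $P$, put $Y=\sum_{p\in P}u_p\ell_pe^{-\ell_p/2}$. Then
$$\sum_{p\in P}\mathbf EC_p\ \ge\ \sum_{p\in P}(1-e^{-\ell_p})+\mathrm{Gain}(z)+\mathbf E[wY]-O\big(\mathrm{Loss}(z)+kB\cdot\mathbf Ew^2\big),$$
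and $1-e^{-\ell_p}\ge(1-1/e)\min\{1,\ell_p\}$.

It remains to bound $\mathbf E[wY]$. First, $|\mathbf Ew|\cdot\mathbf EY\le|P|/B\le2k$. Second, $0\le\mathrm{Cov}(u_p,u_{p'})\le\theta_{pp'}$, so $\mathrm{Var}\,Y\le\sum_Sx_S|S|^2\le kB^2$. Therefore $|\mathrm{Cov}(w,Y)|\le kB\cdot\mathbf Ew^2+B$. Now apply (4). $\Box$

**Proposition 12** *If $|P|\ge kB/48$, there is a small $\zeta$ with $\mathrm{Gain}(\zeta)=\Omega(kB^{1/2-3\eta})$ and $\mathrm{Loss}(\zeta)=O(B^{-\eta})\cdot\mathrm{Gain}(\zeta)$.*

**Proof:** Generate the first phase as follows. Form a *pool* with a Poisson number of copies of each $S$, with mean $x_S$. Give each copy $i$ an independent uniform sign $\sigma_i$, and select the copies of sign $-1$. The *signature* of a point is the set of copies in the pool that contain it. Then $u_p$ is the product of $(1+\sigma_i)/2$ over the signature of $p$. For a set $I$ of copies, let $\chi_I=\prod_{i\in I}\sigma_i$, and let $W_I$ be the set of points of $P$ with signature $I$.

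We shall choose an integer $1\le j\le1/\eta+1$ and numbers $b\ge1$ and $c>0$ with $c^2bB\le B^{-2\eta}$. Call $I$ *admissible* if $|I|=j$ and at most $b$ points of $P$ lie in all members of $I$. Define
$$\zeta_S=c\sum_{I\text{ admissible}}|S\cap W_I|\,\chi_I.$$

*Smallness.* Given the pool, $\zeta_S$ is a polynomial of degree $j$ in the signs, with mean 0. The sets $W_I$ are disjoint and the admissible ones have at most $b$ points, so the variance is at most $c^2bB\le B^{-2\eta}$. Bonami's inequality [20, Theorem 9.21] states that $\|\zeta_S\|_{r}\le(r-1)^{j/2}\|\zeta_S\|_2$ for $r\ge2$. Taking $r=4/\eta$ gives $\mathbf E|\zeta_S|^{r}=O(B^{-4})$, so $\zeta$ is small.

*The loss.* Let
$$\Xi=\sum_{p,p'\in P}\theta_{pp'}^2=\sum_{S,T}x_Sx_T|P\cap S\cap T|^2.$$
By Cauchy–Schwarz, $\sum_{p,p'}\theta_{pp'}=\sum_Sx_S|P\cap S|^2\ge|P|^2/(4k)$. A second application gives $\Xi\ge|P|^2/(16k^2)=\Omega(B^2)$.

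Given the pool, and with $I$ ranging over admissible sets, orthogonality of the $\chi_I$ gives
$$\mathbf E\,\delta_p(\zeta)^2=c^2\sum_I\Big(\sum_{p'\in W_I}\theta_{pp'}\Big)^2\le c^2b\sum_{p'\in P}\theta_{pp'}^2,$$
$$\mathbf E\Big(\sum_Sx_S\zeta_S\Big)^2=c^2\sum_I\Big(\sum_{p\in W_I}\ell_p\Big)^2\le8c^2bkB.$$
Hence $\mathrm{Loss}(\zeta)=O(c^2b\,\Xi)$.

*The gain.* Given the pool, $\mathbf E[u_p\chi_I]$ is nonnegative, and for admissible $I$ it equals $2^{-j}$ when $p\in W_I$. So
$$\mathrm{Gain}(\zeta)\ \ge\ \Omega(c)\sum_Sx_S\,\mathbf E\sum_{I\text{ admissible}}|S\cap W_I|^2.$$
The inner sum counts pairs $p,p'\in P\cap S$ that have the same admissible signature. Let $T_1,\ldots,T_j$ be subsets that contain both $p$ and $p'$. The copies in the pool that contain $p$ or $p'$, listed in random order, are copies of exactly $T_1,\ldots,T_j$ with probability at least $e^{-4}x_{T_1}\cdots x_{T_j}/j!$. Writing $T_{j+1}=S$ and $n_i=|P\cap T_1\cap\cdots\cap T_i|$, we obtain
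$$\mathrm{Gain}(\zeta)\ \ge\ \Omega(c)\sum_{T_1,\ldots,T_{j+1}}x_{T_1}\cdots x_{T_{j+1}}\,n_{j+1}^2\,\mathbf 1_{n_j\le b}.\tag{5}$$

*The case $\Xi\ge kB^{3/2}$.* Take $j=1$, $b=B$ and $c=B^{-1-\eta}$. The sum in (5) equals $\Xi$. The gain is $\Omega(B^{-1-\eta}\,\Xi)$ and the loss is $O(B^{-1-2\eta}\,\Xi)$, as required.

*The case $\Xi<kB^{3/2}$.* Choose $p\in P$ uniformly. Then choose $T_1,T_2,\ldots$ independently among the subsets containing $p$, with probabilities $x_T/\ell_p$. Since $\ell_p\ge1/2$, the sum in (5) is at least $2^{-j-1}|P|\cdot\mathbf E[n_{j+1}\mathbf 1_{n_j\le b}]$.

The integers $\lceil\log n_i/(\eta\log B)\rceil$ lie between 0 and $1/\eta$ and do not increase with $i$. So two consecutive ones among the first $1/\eta+2$ are equal. Hence there are fixed $j\le1/\eta+1$ and $b\ge1$ such that, with probability at least $(1/\eta+1)^{-2}$, both $n_j\le b$ and $n_{j+1}>bB^{-\eta}$. The sum in (5) is then $\Omega(kB^{1-\eta}b)$.

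Take $c=B^{-2\eta}/\sqrt{bB}$. The gain is $\Omega(kB^{1/2-3\eta})$, and the loss is $O(B^{-1-4\eta}\,\Xi)=O(kB^{1/2-4\eta})$. $\Box$

We return to Lemma 10. If $|P|<kB/48$, then $\Lambda'\ge\Lambda/2$, and we apply Proposition 11 with $\zeta=0$. Otherwise we apply it with the $\zeta$ of Proposition 12. In both cases the expected coverage is at least $(1-1/e)\Lambda+\Omega(kB^{1/2-3\eta})-O(B)$. As $\Lambda\le kB$ and $B$ is large, the lemma follows. $\Box$

**Theorem 13** *For every $\epsilon>0$ there is a randomized polynomial time algorithm for max $k$-cover with ratio*
$$1-1/e+\Omega\big(1/k+(k/n)^{1/2+\epsilon}\big).$$
*In particular, its advantage is $\Omega(n^{-1/3-\epsilon})$.*

**Proof:** Take $\eta\le\epsilon/4$. If $\mathrm{opt}<k$, the greedy algorithm is optimal. Otherwise, replace every point by a constant number of copies, so that $B=4\,\mathrm{opt}/k$ is large enough for Lemma 10 and $\rho=1-1/e+B^{-1/2-4\eta}$ is at most $2/3$. Note that $B=O(n/k)$. We may assume that opt is known, by trying all values.

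As long as some subset has more than $B$ uncovered points, select it. Suppose that $k'$ subsets are selected, and that they cover $a$ points. Then $k'\le a/B\le k/4$. Remove the covered points. By linear programming, find a fractional solution of maximum value $\Lambda$ for the budget $k-k'$. Considering $k-k'$ random members of an optimal solution shows that
$$\Lambda\ \ge\ (1-k'/k)(\mathrm{opt}-a)\ \ge\ \mathrm{opt}-5a/4.$$
If $\Lambda<\mathrm{opt}/6$, then $a>\frac23\mathrm{opt}$ already. Otherwise Lemma 10 applies, and after rounding the expected coverage is at least $a+\rho\Lambda-O(B)\ge(\rho-O(1/k))\,\mathrm{opt}$.

The greedy algorithm has advantage at least $1/(4ek)$. So the better of the two solutions has expected advantage $\Omega(1/k+B^{-1/2-4\eta})$. Polynomially many repetitions achieve half of this expectation with high probability. For the last statement of the theorem, use the term $1/k$ when $k\le n^{1/3}$, and the other term when $k>n^{1/3}$. $\Box$

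## 6 Refinements

The instances of Theorem 9 have $k=n^{1/3+o(1)}$. The guarantee of Theorem 13 is tight for every other polynomial relation between $k$ and $n$ as well.

**Proposition 14** *Let $0<\theta<1$, $\beta=\min\{\theta,(1-\theta)/2\}$ and $\epsilon>0$. On instances with $k=n^{\theta+o(1)}$, advantage $\Omega(n^{-\beta-\epsilon})$ can be achieved in randomized polynomial time. Under rSH, advantage $n^{-\beta+\epsilon}$ cannot, even if $s$ is at most quasipolynomial in $n$.*

**Proof:** The first statement follows from Theorem 13. For the second, let $\delta$ be small. If $\theta<1/3$, apply Lemma 8 with $n=\lceil k^{1/\theta}\rceil\ge k^3N$.

If $\theta\ge1/3$, take $t=\lceil k^{(3\theta-1)/(1-\theta)}\rceil$ disjoint copies of the instance with $k^3N$ points, and allow $tk$ subsets. The number of points is $n=k^{2/(1-\theta)+o(1)}$, and the budget is $tk=n^{\theta+o(1)}$. If $\phi$ is satisfiable, all points can be covered. Otherwise we use the fact that the bound of Lemma 8 is linear in $L$. However the budget is divided among the copies, the uncovered fraction is at least $1/e-k^{-1+\delta}$.

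In both cases the number of provers is $k=n^{\beta+o(1)}$, and the argument of Theorem 9 applies. $\Box$

We do not know whether the exponent remains $1/3$ when the number of subsets is polynomial in $n$. In our reduction $s$ is superpolynomial because the answers of the provers have polylogarithmic length. Shortening them is related to the question, discussed in [10, Section 6], of two prover proof systems with logarithmic answers and polynomially small error. It is also possible that a better algorithm exists when there are few subsets.

Another question is whether rSH can be replaced by a weaker assumption. We need it because a single answer holds $N^{1-O(1/m)}$ bits. The reduction uses randomness only to sample the points, so an explicit sample of size $k^{3+o(1)}$ would give the deterministic version of Theorem 9 under the deterministic hypothesis.
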